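# A Short Proof of Asymptotic Normality in Functional Nonparametric Models with Autoregressive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dabo-Niang, Guillas and Ternynck (2016) state a central limit theorem for a pre-whitened kernel estimator with a functional covariate, a response in $\mathbb R^d$ and autoregressive errors. We give a short, self-contained proof, with the limiting covariance expressed through the innovations. One covering inequality controls the preliminary fit, and no rate is needed for the estimated autoregression. We keep the original moment and mixing assumptions and the centring at the exact expectation. We read the small ball assumptions uniformly and weaken the bandwidth conditions. There is one proviso: the kernel must have different limits at the two ends of its support, or the small ball function must be doubling. An example with the uniform kernel shows that the theorem can fail without it.

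*Keywords:* Autoregressive errors, Covering argument, Functional data, Kernel regression, Pre-whitening, Strong mixing

## 1. Introduction

Kernel smoothing extends naturally to covariates that are curves, since it needs only a notion of distance; see Ferraty and Vieu (2006). For strongly mixing samples, Masry (2005) proved the asymptotic normality of the functional Nadaraya–Watson estimator.

When the errors are autocorrelated, their predictable part can be removed before smoothing. Xiao et al. (2003) showed that this lowers the asymptotic variance for finite-dimensional covariates. Related procedures are due to Su and Ullah (2006), Liu et al. (2010) and Geller and Neumann (2018). Dabo-Niang et al. (2016), hereafter DGT, carried the method over to the model

$$Y_t=m(X_t)+u_t,\qquad t=1,\dots,T, \tag{1}$$

with $X_t$ functional and $Y_t\in\mathbb R^d$. Their Theorem 1 asserts that the pre-whitened estimator is asymptotically normal. Its proof, the only one we know of, rests on Theorem 5 of Masry (2005) and on three remainder lemmas proved in a supplement. We have not seen that supplement, and we use none of these results.

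Our proof conditions on the covariates. The noise in the preliminary fit then reaches the final estimator as a sum $\sum_s v_su_s$, whose weights are nonnegative and add up to at most one. Its variance is therefore $O(\max_s v_s)$. A covering argument bounds this maximum through a ratio of two counts, and Chebyshev's inequality shows that the ratio is small. No uniform convergence of the preliminary estimator is needed. Conditioning also turns the leading term into a weighted sum with deterministic weights.

The covering argument adapts a device from the theory of universal consistency (Stone, 1977; Devroye and Wagner, 1980; Spiegelman and Sacks, 1980). The limit theorem for weighted sums is of the kind established by Peligrad and Utev (1997), and we prove the easy case we need with Bernstein's blocks.

Section 2 states the results and explains how the statement of DGT has to be read. Section 3 shows that a condition on the kernel or the small balls must be added to it. Section 4 concludes, and the Appendix contains all proofs.

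## 2. Assumptions and main results

The $X_t$ take values in a space $\mathcal C$ with a semi-metric $\rho$, which is symmetric and obeys the triangle inequality. Closed balls are written $\mathcal B(y,h)$, the point $x\in\mathcal C$ is fixed, and $|\cdot|$ is the Euclidean norm of a vector or matrix.

The errors are independent of $(X_t)$ and second order stationary. They satisfy $u_t=\sum_{k\ge0}\Psi_ke_{t-k}$, where $\Psi_0=I$ and the $e_t$ are centred and uncorrelated, with positive definite covariance $\Sigma_e$.

Fix $Q\ge1$ and put $U_t=(u_{t-1}',\dots,u_{t-Q}')'$. The matrix $\Gamma=\mathbb E\,U_tU_t'$ is positive definite: if $b_k$ is the first nonzero block of $b$, then $\operatorname{Cov}(b'U_t,b_k'e_{t-k})=b_k'\Sigma_eb_k>0$. Define

$$\Pi=\mathbb E(u_tU_t')\,\Gamma^{-1},\qquad \varepsilon_t=u_t-\Pi U_t,\qquad \Sigma_\varepsilon=\operatorname{Var}(\varepsilon_t).$$

DGT treat the errors as an autoregression of order $Q$, and take $Q=1$ in their proofs. In that case $\varepsilon_t=e_t$, but we do not require this.

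Throughout, sums over $i$ or $s$ run from $1$ to $T$, sums over $t$ run from $Q+1$ to $T$, and $0/0=0$. The estimator is built in three steps.

1. Compute the residuals $\widehat u_i=Y_i-\sum_sS_{is}Y_s$, where
$$S_{is}=\frac{K_0(\rho(X_i,X_s)/h_0)}{\sum_{l=1}^TK_0(\rho(X_i,X_l)/h_0)}.$$
2. Regress $\widehat u_t$ on $\widehat U_t=(\widehat u_{t-1}',\dots,\widehat u_{t-Q}')'$ by least squares. Let $\widehat\Pi$ be the solution of smallest norm.
3. With $\Delta_t=K_1(\rho(x,X_t)/h_1)$, $D=\sum_t\Delta_t$ and $w_t=\Delta_t/D$, set
$$\widetilde m(x)=\sum_tw_t\,(Y_t-\widehat\Pi\widehat U_t).$$

The letters $c$ and $C$ denote positive nonrandom constants that may change between occurrences. We number the assumptions as in DGT.

**H1** *(Smoothness)* The function $m$ is bounded, and $|m(y)-m(z)|\le C\rho(y,z)^\beta$ for some $\beta>0$. For some $\nu>2$, $\sup_t\mathbb E|Y_t|^\nu<\infty$.

**H2** *(Kernel)* For $i=0,1$, $c\mathbf 1_{[0,1]}\le K_i\le C\mathbf 1_{[0,1]}$. For $j=1,2$ and $\phi$ as in H3,
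$$\frac h{\phi(h)}\int_0^1K_1^j(v)\,\phi'(hv)\,dv\to C_j>0\qquad\text{as }h\to0.$$

**H3** *(Distributions)* Some set $\mathcal S$ contains $x$ and, almost surely, every $X_t$. The following hold as $h\to0$, uniformly in $y,z\in\mathcal S$ and $s\ne t$.

1. $\mathbb P[X_t\in\mathcal B(y,h)]\sim\phi(h)f_1(y)$, where $c\le f_1\le C$, and $\phi$ is absolutely continuous near $0$ and vanishes only at $0$. Either this relation is an equality for small $h$, or $K_1$ has bounded variation.
2. $\mathbb P[X_s\in\mathcal B(y,h),\,X_t\in\mathcal B(z,h)]=O(\phi(h)^2)$.

**H4** *(Mixing)* The strong mixing coefficients of $(X_t,Y_t)$ satisfy $\sum_{l\ge1}l^\delta\alpha(l)^{1-2/\nu}<\infty$ for some $\delta>1-2/\nu$.

**H5** *(Bandwidths)* $h_0\le h_1\to0$, $\ T\phi(h_0)^2\to\infty$ and $T\phi(h_1)h_0^{2\beta}\to0$.

**Remark 1.**

- DGT formulate H3 with bounds at the random centres $X_t$. The set $\mathcal S$ makes this uniformity explicit.
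- DGT write H3(1) as an equality "as $h\to0$", and we allow both meanings. Uniformly in $t$,
$$\mathbb E\,K_1^j(\rho(x,X_t)/h)\sim C_jf_1(x)\phi(h),\qquad j=1,2. \tag{2}$$
For an exact equality this is a change of variable. For an equivalence it follows by integration by parts, which is the only use of bounded variation.
- We omit the conditions of DGT on conditional moments. One of them, in their H1(3), asks that a conditional product moment of $Y_s$ and $Y_t$ be the same for all $s\ne t$. Under mixing, this would exclude autocorrelated errors altogether.
- Our H5 follows from theirs, which includes $h_0/h_1\to0$, $\log T/(T^{1/2}\phi(h_0))\to0$ and $Th_0^{2\beta}\to0$. For $\phi(h)=h$ and $\beta=1$ these requirements are incompatible, whereas ours hold with $h_0=T^{-2/5}$ and $h_1=T^{-1/3}$.

**Theorem 1.** *Assume H1–H5 and one of the following:*

*(a) the limits $K_1(0+)$ and $K_1(1-)$ exist and differ;*

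*(b) $\phi$ is doubling, that is, $\phi(2h)\le C\phi(h)$ for small $h$.*

*Then $B_T(x)=\mathbb E[\widetilde m(x)]-m(x)$ exists, and*

$$(T\phi(h_1))^{1/2}\,[\widetilde m(x)-m(x)-B_T(x)]\xrightarrow{d}\mathcal N_d(0,\Sigma_x),\qquad \Sigma_x=\frac{C_2\,\Sigma_\varepsilon}{C_1^2f_1(x)}.$$

Condition (a) holds for every monotone kernel that is not constant on $(0,1)$. Condition (b) allows any kernel satisfying H2 and H3.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$\widetilde m(x)-m(x)=O(h_1^\beta)+O_p\big((T\phi(h_1))^{-1/2}\big).$$
*In particular, $\widetilde m(x)\to m(x)$ in probability.*

**Remark 2.** DGT give two formulas for $\Sigma_x$. Their second one, with $m(x)$ as the centring constant, is
$$\lim_{T\to\infty}\frac{\phi(h_1)\operatorname{Var}\big[(\underline Y_t-m(x))\Delta_t\big]}{(\mathbb E\Delta_t)^2},\qquad \underline Y_t=m(X_t)+\varepsilon_t.$$
The variance here is $\Sigma_\varepsilon\mathbb E\Delta_t^2+O(h_1^{2\beta}\phi(h_1))$, so by (2) this formula agrees with ours. Their first formula has $G_2(x)=\operatorname{Var}(Y_t\mid X_t=x)=\Sigma_\varepsilon+\Pi\Gamma\Pi'$ in place of $\Sigma_\varepsilon$. Unless $\Pi=0$, it must be read with $\underline Y_t$ instead of $Y_t$.

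**Remark 3.** DGT leave the fitting method in step 2 open. Steps 1–3 of our proof apply to any consistent $\widehat\Pi$. They give the same limit with $B_T(x)$ replaced by the customary bias
$$B_T^*=\frac{\sum_t\mathbb E[\Delta_t(m(X_t)-m(x))]}{\sum_t\mathbb E\Delta_t}.$$
Step 4 serves only to centre at the exact expectation.

## 3. A counterexample

Conditions (a) and (b) do not appear in DGT, but the proviso cannot be deleted.

**Proposition 1.** *Let $d=Q=1$, $m=0$ and $K_0=K_1=\mathbf 1_{[0,1]}$. Let $(u_t)$ be a stationary Gaussian AR(1) process with nonzero coefficient. There are identically distributed covariates and bandwidths such that H1–H5 hold, with H3(1) as an equivalence, and the conclusion of Theorem 1 fails. The stronger bandwidth conditions of DGT hold as well.*

In the example, for infinitely many $T$, any two of $X_1,\dots,X_T$ are more than $h_0$ apart. The preliminary fit then interpolates the data, all residuals vanish, and no pre-whitening takes place. The covariates are not strictly stationary, which DGT do not require. The construction is in Section 5.6 and plays no part in the proofs of the theorems.

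## 4. Conclusion

Under H1–H5 and either (a) or (b), the pre-whitened estimator has the same limit law as if the errors could be filtered exactly. The reason is that the observations preceding the visits to $\mathcal B(x,h_1)$ form a vanishing fraction of the sample in every ball of radius $h_0$. The noise in their preliminary fits therefore averages out. When both (a) and (b) fail, the conclusion may fail too, and we have not characterized the designs for which it survives.

## 5. Appendix: Proofs of Theorems

Write $\phi_0=\phi(h_0)$, $\phi_1=\phi(h_1)$ and $n=T\phi_1$, and take $T$ large. By H3, $\phi_0\le C\phi_1$, so $n\to\infty$. The symbols $\mathbb E_X$ and $\mathbb P_X$ denote conditioning on all covariates, which leaves the law of $(u_t)$ unchanged. To *truncate* a centred variable $\xi$ at level $L$ is to write $\xi=\xi^\flat+\xi^\sharp$, where $\xi^\flat$ is $\xi\mathbf 1\{|\xi|\le L\}$ minus its mean.

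The proofs of the theorems quote two results. One is the Lindeberg central limit theorem. The other is the inequality of Davydov (1968): for real variables whose $\sigma$-fields have mixing coefficient $\alpha$,
$$|\operatorname{Cov}(\xi,\zeta)|\le C\alpha^{1-2/r}\|\xi\|_r\|\zeta\|_r,\qquad 2<r\le\infty.$$

Since $\alpha(l)$ is nonincreasing, H4 gives $\alpha(l)^{1-2/\nu}\le Cl^{-1-\delta}$. Hence $\alpha(l)\le Cl^{-2}$, and we may fix $r\in(2,\nu)$ with $\sum_l\alpha(l)^{1-2/r}<\infty$.

Let each $\xi_t$ be a function of $(X_i,u_i)_{|i-t|\le Q}$, and let the $a_t$ be constants. For sums over any subset of $\{1,\dots,T\}$,

$$\mathbb E\Big|\sum a_t(\xi_t-\mathbb E\xi_t)\Big|^2\le C\sup_t\|\xi_t\|_r^2\sum a_t^2, \tag{3}$$

$$\mathbb E\Big|\sum(\xi_t-\mathbb E\xi_t)\Big|^2\le CT\phi(h)\qquad\text{if }|\xi_t|\le\mathbf 1\{X_t\in\mathcal B(y,h)\}, \tag{4}$$

where $y\in\mathcal S$ and $h$ is small. Bound (3) follows from Davydov's inequality and $2|a_sa_t|\le a_s^2+a_t^2$. In (4), each variance is $O(\phi(h))$, and a covariance at lag $l\ge1$ is at most $C\min(\phi(h)^2,l^{-2})$. These minima sum to $O(\phi(h))$.

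Let $\ell_i=\#\{s\le T:\rho(X_i,X_s)\le h_0\}$. Row $i$ of $S$ sums to one and has $\ell_i$ nonzero entries, each at most $C/\ell_i$. The first lemma concerns the columns.

**Lemma 1.** *Under H1–H5 and (b), almost surely $\max_s\sum_iS_{is}\le C$ and $\sum_i1/\ell_i\le C/\phi_0$. Moreover,*
$$\eta:=\max_{1\le k\le Q}\ \max_s\sum_t\Delta_tS_{t-k,s}\to0\quad\text{in probability}.$$

**Lemma 2.** *Assume H1 and H4. Let $\xi_t=b'\varepsilon_t$ with $b\in\mathbb R^d$, and let $\sigma^2=\mathbb E\xi_t^2$. For each $T$, let $(a_t)$ be constants, exactly $N$ of them nonzero. Suppose that*
$$N\to\infty,\qquad \max_t|a_t|=O(N^{-1/2}),\qquad \sum_ta_t^2\to\kappa,\qquad \sum_{t\ne t'}|a_ta_{t'}\mathbb E\xi_t\xi_{t'}|\to0.$$
*Then $\sum_ta_t\xi_t\xrightarrow{d}\mathcal N(0,\kappa\sigma^2)$. The same holds for $\xi_t=b'u_t$.*

### 5.1. Proof of Lemma 1

Take a maximal family $z_1,\dots,z_J\in\mathcal S$ with mutual distances greater than $h_0/2$. The balls $\mathcal B(z_j,h_0/4)$ are disjoint, and by (b) each contains $X_1$ with probability at least $c\phi_0$. Thus $J\le C/\phi_0$. By maximality, the balls $A_j=\mathcal B(z_j,h_0/2)$ cover $\mathcal S$.

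Let $y\in\mathcal S$ and $h\in\{h_0,h_1\}$. If $A_j$ meets $\mathcal B(y,h)$, then $\mathcal B(z_j,h_0/4)\subset\mathcal B(y,2h)$. Comparing probabilities, we find that

$$\mathcal B(y,h)\text{ meets at most }C\phi(h)/\phi_0\text{ of the }A_j. \tag{5}$$

Put $N_j=\#\{i\le T:X_i\in A_j\}$. If $X_i\in A_j$, then $\ell_i\ge N_j$. Hence $\sum_i1/\ell_i\le J$. By (5), for each $s$ the points $X_i$ with $S_{is}\ne0$ lie in at most $C$ of the $A_j$. So, for any numbers $a_i\ge0$,

$$\max_s\sum_ia_iS_{is}\le C\max_j\frac{\sum_ia_i\mathbf 1\{X_i\in A_j\}}{N_j}. \tag{6}$$

Taking $a_i=1$ bounds the column sums.

Now fix $k$, take $a_{t-k}=\Delta_t$ for $Q<t\le T$, and set the other $a_i$ to zero. The numerator in (6) becomes $M_j=\sum_t\Delta_t\mathbf 1\{X_{t-k}\in A_j\}$. By (5) for $\mathcal B(x,h_1)$ and by H3,
$$\mathbb EM_j\le CT(\phi_1/\phi_0)\phi_0^2,\qquad \mathbb EN_j\ge cT\phi_0.$$
By (4), $\sum_j(\operatorname{Var}M_j+\operatorname{Var}N_j)\le CJT\phi_0\le CT$. All the $M_j$ and $N_j$ are therefore simultaneously within $O_p(\sqrt T)$ of their means. Since $\sqrt T=o(T\phi_0)$,
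$$\max_j\frac{M_j}{N_j}\le C\phi_1+o_p(1)=o_p(1).\qquad\square$$

### 5.2. Proof of Lemma 2

List the $N$ indices with $a_t\ne0$ in increasing order. Cut the list alternately into blocks of $\lceil N^{2/5}\rceil$ indices and gaps of $\lceil N^{1/3}\rceil$ indices, the last piece possibly shorter. By the last hypothesis, cross terms contribute $o(1)$ in total to the variances. The gaps contain $o(N)$ indices, so their contribution tends to zero in $L^2$, and the block sums $Z_j$ satisfy $\sum_j\mathbb EZ_j^2\to\kappa\sigma^2$.

Applying Davydov's inequality with exponent $\infty$ once per block gives, for real $\lambda$,
$$\Big|\mathbb E\prod_je^{\mathrm i\lambda Z_j}-\prod_j\mathbb Ee^{\mathrm i\lambda Z_j}\Big|\le CN^{3/5}N^{-2/3}\to0.$$
We may thus treat the $Z_j$ as independent.

Truncate the $\xi_t$ at level $N^{1/20}$, and split $Z_j=Z_j^\flat+Z_j^\sharp$ accordingly. Then $|Z_j^\flat|\le CN^{-1/20}$. For $\epsilon>0$ and $N$ large, (3) gives
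$$\sum_j\mathbb E\big[Z_j^2\mathbf 1\{|Z_j|>\epsilon\}\big]\le4\sum_j\mathbb E(Z_j^\sharp)^2\le C\sup_t\|\xi_t^\sharp\|_r^2\to0,$$
because $r<\nu$. This is Lindeberg's condition. $\square$

### 5.3. Proof of Theorem 1

Two side facts are proved in Section 5.4. The first reduces the theorem to case (b). The second is used only in Step 4.

**Lemma 3.** *Under H2, H3 and H5, (a) implies (b).*

**Lemma 4.** *Under H1–H5 and (b), there is $c>0$ such that the event*
$$\Omega=\Big\{\sum_t(b'\widehat U_t)^2\ge cT\text{ for all unit vectors }b\Big\}$$
*satisfies $\mathbb P_X(\Omega^c)\le C/T$ almost surely.*

Put $V=\sqrt n\sum_tw_tU_t$ and $\widehat V=\sqrt n\sum_tw_t\widehat U_t$. By (1),

$$\sqrt n\,\widetilde m(x)=\sqrt n\sum_tw_t\varepsilon_t+\sqrt n\sum_tw_tm(X_t)+R,\qquad R=\Pi V-\widehat\Pi\widehat V. \tag{7}$$

The first term has mean zero. It suffices to show that it converges to $\mathcal N_d(0,\Sigma_x)$, that the second term is deterministic up to $o(1)$ in $L^1$, and that $\mathbb E|R|\to0$.

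By (2) and (4),

$$\frac Dn\xrightarrow{p}C_1f_1(x),\qquad \frac1n\sum_t\Delta_t^2\xrightarrow{p}C_2f_1(x),\qquad \mathbb P\big(D<\tfrac12\mathbb ED\big)\le\frac Cn. \tag{8}$$

Let $W=n\max_tw_t$, so that $n\sum_tw_t^2\le W$. Since $W\le\min(n,Cn/D)$, (8) gives $\mathbb EW\le C$.

*Step 1: the leading term.* Take $\xi_t=b'\varepsilon_t$ and $a_t=\sqrt n\,w_t$. The number $N$ of nonzero weights lies between $cD$ and $CD$. By (8), the first three hypotheses of Lemma 2 hold in probability, with $\kappa=C_2/(C_1^2f_1(x))$. So does the fourth, because the covariances of $(\xi_t)$ are summable and hence
$$\mathbb E\sum_{t\ne t'}\Delta_t\Delta_{t'}|\mathbb E\xi_t\xi_{t'}|\le CT\phi_1^2=o(n).$$
Every subsequence thus has a further subsequence along which the hypotheses hold almost surely. Along it, apply Lemma 2 under $\mathbb P_X$ and integrate the conditional characteristic function. As $b$ is arbitrary, the first term of (7) converges to $\mathcal N_d(0,\Sigma_x)$.

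*Step 2: the bias.* Let $G=\sum_t\Delta_t(m(X_t)-m(x))$, so that $|G/D|\le Ch_1^\beta$ and $B_T^*=\mathbb EG/\mathbb ED$. We have the identity
$$\sum_tw_tm(X_t)-m(x)-B_T^*=\frac{(G-\mathbb EG)-(G/D)(D-\mathbb ED)}{\mathbb ED}-m(x)\mathbf 1\{D=0\}.$$
By (4) and (8), its $L^1$ norm is $O(h_1^\beta n^{-1/2}+n^{-1})=o(n^{-1/2})$.

*Step 3: $R\to0$ in probability.* By H1, uniformly in $i$,

$$\widehat u_i-u_i=-\sum_sS_{is}u_s+O(h_0^\beta). \tag{9}$$

The $k$th block of $\widehat V-V$ is therefore $-\sqrt n\sum_sv_su_s+O(\sqrt n\,h_0^\beta)$, where $v_s=\sum_tw_tS_{t-k,s}$. The $v_s$ are nonnegative and sum to at most one. Since $nw_t\le CW\Delta_t$,
$$n\sum_sv_s^2\le n\max_sv_s\le CW\eta.$$
Now (3) and H5 give
$$\mathbb E_X|V|^2\le CW,\qquad \mathbb E_X|\widehat V-V|^2\le CW\eta+o(1).$$
By Lemma 1, $\eta$ is bounded and tends to zero in probability. Hence $V$ and $\widehat V$ are bounded in $L^2$, and $\widehat V-V\to0$ in probability.

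Similarly, (9), (3) and Lemma 1 give
$$\mathbb E_X\sum_i|\widehat u_i-u_i|^2\le C\sum_i\frac1{\ell_i}+CTh_0^{2\beta}=o(T).$$
The sample second moments of $(u_t,U_t)$ converge in probability to their expectations: the products are bounded in $L^{\nu/2}$, so it suffices to truncate them at a fixed level and use (3). By the Cauchy–Schwarz inequality, the sample second moments of $(\widehat u_t,\widehat U_t)$ have the same limits. As $\Gamma$ is invertible, $\widehat\Pi\to\Pi$ in probability, and so $R\to0$ in probability.

*Step 4: $R\to0$ in mean.* Let $\tau^2=T^{-1}\sum_i|\widehat u_i|^2$. Jensen's inequality and the bound on the column sums give $\tau^2\le CT^{-1}\sum_i|Y_i|^2$, so $\mathbb E_X\tau^\nu\le C$. Least squares is an orthogonal projection, so $\sum_t|\widehat\Pi\widehat U_t|^2\le T\tau^2$. Consequently,
$$|\widehat\Pi|\le C\tau\ \text{ on }\Omega,\qquad |\widehat\Pi\widehat V|\le(WT)^{1/2}\tau\ \text{ everywhere}.$$
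The second bound shows that $\mathbb E[\widetilde m(x)]$ exists. With Hölder's inequality under $\mathbb P_X$ and Lemma 4, it also gives
$$\mathbb E\big[|\widehat\Pi\widehat V|\mathbf 1_{\Omega^c}\big]\le C\,\mathbb E[W^{1/2}]\;T^{1/2}\,T^{-(1-1/\nu)}\to0.$$
By the first bound, $\Pi V-\widehat\Pi\widehat V\mathbf 1_\Omega$ is bounded in $L^{2\nu/(\nu+2)}$, and this exponent exceeds one. It tends to zero in probability by Step 3, hence also in $L^1$. Thus $\mathbb E|R|\to0$. $\square$

### 5.4. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Put $F(h)=\mathbb P[X_1\in\mathcal B(x,h)]$ and $g=(K_1-K_1(1-))^2$. Let $\theta_h$ have the law of $\rho(x,X_1)/h$ given $\rho(x,X_1)\le h$. Since $F\sim f_1(x)\phi$ with $\phi$ continuous and $\phi(0)=0$, we have $\mathbb P(\theta_h\in\{0,1\})\to0$. By (2), $\mathbb Eg(\theta_h)$ has a limit $\lambda\ge0$.

By (a), $g\ge c$ on some interval $(0,v]$ with $v<1$. If $\lambda=0$, then $F(vh)/F(h)\to0$, so $F$ vanishes at zero faster than every power of $h$. This is impossible, since H5 gives
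$$\frac{h_0^{2\beta}}{\phi_0}\le C\,\frac{T\phi_1h_0^{2\beta}}{T\phi_0^2}\to0.$$

So $\lambda>0$. Choose a new $v<1$ with $g\le\lambda/2$ on $(v,1)$. Then $\liminf_{h\to0}F(vh)/F(h)\ge\lambda/(2\sup g)>0$. Iterating this a fixed number of times gives (b). $\square$

*Proof of Lemma 4.* Let $H_t=U_tU_t'/(1+|U_t|)$. For unit $b$ and a large fixed $L$,
$$|b'U_t|\ge b'H_tb,\qquad \mathbb E\,b'H_tb\ge\frac{b'\Gamma b-CL^{2-\nu}}{1+L}\ge c.$$
Apply (3) and Chebyshev's inequality to the entries of $\sum_tH_t$. Outside an event of $\mathbb P_X$-probability at most $C/T$, we get $\sum_t|b'U_t|\ge cT$ for all unit $b$. By (9) and the Cauchy–Schwarz inequality, it remains to show that, for each $\epsilon>0$,
$$\mathbb P_X\Big(\sum_i|(Su)_i|>2\epsilon T\Big)\le \frac{C_\epsilon}T,\qquad\text{where }(Su)_i=\sum_sS_{is}u_s.$$

Truncate the $u_s$ at a fixed level. By Lemma 1, $\sum_i|(Su^\sharp)_i|\le C\sum_s|u_s^\sharp|$. For a high enough level, the right side has mean at most $\epsilon T/2$, and its variance is $O(T)$ by (3). It exceeds $\epsilon T$ with probability $O(1/T)$.

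For the bounded part we use a classical estimate (cf. Billingsley, 1995, Section 27). If $\zeta_1,\dots,\zeta_N$ are centred and bounded by one, with mixing coefficients at most $Cl^{-2}$, then $\mathbb E(\sum_j\zeta_j)^4\le CN^2$. Indeed, split each ordered quadruple of indices at its largest gap $l$. The resulting covariances total at most $C\sum_{l<N}N(l+1)^2(l+1)^{-2}$. The products of expectations vanish unless the split is in the middle, and they total at most $(\sum_{j,k}|\mathbb E\zeta_j\zeta_k|)^2\le CN^2$.

Applied coordinatewise to the $\ell_i$ terms of row $i$, this gives $\mathbb E_X|(Su^\flat)_i|^4\le C\ell_i^{-2}$. By the inequalities of Markov, Minkowski and Cauchy–Schwarz,
$$\mathbb P_X\Big(\sum_i|(Su^\flat)_i|>\epsilon T\Big)\le\frac{C_\epsilon}{T^4}\Big(\sum_i\ell_i^{-1/2}\Big)^4\le\frac{C_\epsilon}{T^2}\Big(\sum_i\frac1{\ell_i}\Big)^2\le\frac{C_\epsilon}{T^2\phi_0^2}\le\frac{C_\epsilon}T.\qquad\square$$

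### 5.5. Proof of Theorem 2

By (7) and Steps 1–3, $\widetilde m(x)-m(x)=B_T^*+O_p(n^{-1/2})$. By H1, $|B_T^*|\le Ch_1^\beta$. $\square$

### 5.6. Proof of Proposition 1

*One coordinate.* For $k\ge1$, let $q=2^k$ and $E_k=\mathbb F_q^{2n_k}\setminus\{0\}$. Let $\omega$ be a nondegenerate alternating form on $\mathbb F_q^{2n_k}$, which is symmetric in characteristic two. Recursively, choose $T_k>T_{k-1}$ with
$$T_k^{-1/4}\le(2q)^{-1}\prod_{j<k}|E_j|^{-1},$$
and then choose $n_k$ large, as specified below. Take independent uniform points $X_t^{(k)}\in E_k$, $t\in\mathbb Z$, and condition them on
$$\omega(X_s^{(k)},X_t^{(k)})\ne0\qquad\text{for all }1\le s<t\le T_k.$$

The resulting law is invariant under the symplectic group and under rescaling any single point. So each point is uniform, and each constrained pair is uniform on $\{\omega\ne0\}$. Every pair thus has density at most $(1-1/q)^{-1}$ with respect to the uniform law.

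For a nontrivial additive character $\chi$, the matrix $(\chi(\omega(a,b)))$ indexed by $\mathbb F_q^{2n_k}$ has orthogonal rows of length $q^{n_k}$. Expanding the indicator in characters gives, for independent uniform $a,b\in E_k$ and $|f|,|g|\le1$,
$$\big|\mathbb E\,f(a)g(b)\,[\mathbf 1\{\omega(a,b)\ne0\}-(1-1/q)]\big|\le2q^{-n_k}.$$
As in the counting argument for quasi-random graphs (Chung et al., 1989), we may replace the constraints one at a time by the constant $1-1/q$. Each replacement costs at most $2q^{-n_k}$, as one sees by fixing all other points.

Replacing all constraints shows that the probability of the conditioning event has a positive limit as $n_k\to\infty$. Replacing those that join past to future shows that the mixing coefficients of $X^{(k)}$ at positive lags tend to zero. Choose $n_k$ so that they are at most $2^{-k}e^{-T_k}$. They vanish at lags $l\ge T_k$.

*The covariates.* Let $X_t=(X_t^{(k)})_{k\ge1}\in\mathcal C=\prod_kE_k$, with independent coordinate processes. Each $X_t$ has the uniform product law $\mu$. Each pair has density at most $\prod_k(1-2^{-k})^{-1}<\infty$ with respect to $\mu\otimes\mu$. The mixing coefficient of a family of independent processes is at most the sum of their coefficients (Bradley, 2005, Section 5). Hence $(X_t)$ has coefficients at most $e^{-l}$. The Gaussian AR(1) process also mixes geometrically, so H4 holds.

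*The metric.* Fix an injection $\iota:\mathbb F_q\to[1,2]$ with $\iota(0)=1$. Then $\rho_k(a,b)=\iota(\omega(a,b))\mathbf 1\{a\ne b\}$ is a metric on $E_k$. Put $\rho=\sum_k\epsilon_k\rho_k$, where $0<\epsilon_k\le1/T_{k+1}$. Let the $\epsilon_k$ decrease so fast that $2\sum_{j>k}\epsilon_j$ is smaller than every gap between values of $\epsilon_k\rho_k$.

The function $F(h)=\mu(\mathcal B(y,h))$ does not depend on $y$ and is positive for $h>0$. It is continuous with $F(0)=0$, because $\rho$ determines every $\rho_k$ and no value of $\rho_k$ has probability above $2/3$. Interpolate $F$ linearly on a fine enough grid accumulating only at zero. This gives an absolutely continuous $\phi\sim F$. So H2 and H3 hold with $f_1=C_1=C_2=1$.

*The bandwidths.* For $T_k\le T<T_{k+1}$, put $h_0=\epsilon_k+2\sum_{j>k}\epsilon_j$ and $h_1=\sqrt{h_0}$. Then $\rho(y,z)\le h_0$ exactly when the first $k-1$ coordinates agree and $\omega(y_k,z_k)=0$. Thus $F(h_0)\ge T^{-1/4}$ and $h_0\le2/T$. This gives H5 with $\beta=1$. It also gives the H5 of DGT, with $v_T=\lceil T^{1/4}\rceil$ as their auxiliary sequence.

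*Failure of the conclusion.* At $T=T_k$, no two sample points are within $h_0$ of each other. Hence $S=I$, all $\widehat u_i$ vanish, and $\widetilde m(x)=\sum_tw_tu_t$ has mean zero. Step 1 uses neither (a) nor (b), and it applies with $u_t$ in place of $\varepsilon_t$. Along $(T_k)$ the limit law is therefore $\mathcal N(0,\operatorname{Var}u_t)$, and $\operatorname{Var}u_t>\Sigma_\varepsilon=\Sigma_x$. $\square$
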